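# Composing differentially private *k*-anonymity over Markov query streams: the budget at most doubles

Claude

*Autonomous unpublished manuscript*

**Abstract** Differentially private $k$-anonymity (DP$k$A) hides a query interest in a set of $k$ interests whose posterior probabilities differ by a factor of at most $e^\epsilon$. Wang et al. computed the optimal budget $\epsilon$ for one query. This paper studies how far their guarantee extends to correlated queries. Suppose the interests form a known first-order Markov chain, and $\epsilon$-DP$k$A is achievable for the initial distribution and for each transition row taken alone. We construct an online mechanism that reports exactly $k$ interests per query and protects every present and past query with budget at most $2\epsilon$, however long the stream is. We prove that the factor 2 is optimal as $k\to\infty$ for every $\epsilon>0$, even for two queries known in advance. For each $k$, our bounds determine the worst-case budget within $\min\{4\epsilon,e^{-\epsilon}\}/(k-1)$. For second-order chains and $\epsilon>0$, we show that the necessary budget can grow linearly with the length of the stream.

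**Keywords** $k$-Anonymity · Differential privacy · Query privacy · Composition · Markov chain

## 1 Introduction

A user of a location-based service (LBS) can conceal a query interest by sending it together with $k-1$ dummies. The dummies help only if the provider finds them about as plausible as the true interest. Wang et al. [1] formalized this requirement as differentially private $k$-anonymity (DP$k$A). They showed that budget 0 is achievable exactly when no prior probability exceeds $1/k$, and they gave a linear program for the optimal budget under any prior.

These results concern a single query. When successive interests are correlated, old reports expose new dummies and new reports expose old ones. The composition theorem of differential privacy does not apply, because DP$k$A constrains posteriors. Indeed, two reports that each have budget 0 for their own conditional priors can together reveal an interest with certainty (Section 4.2).

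In this paper, we show that for Markov streams whose transition rows each admit $\epsilon$-DP$k$A, the loss need not accumulate. Our mechanism makes each report independent of all earlier interests, given the earlier reports. It also keeps the posterior of every reported interest inside the same interval that $\epsilon$-DP$k$A guarantees for one query. The difficulty is to meet both requirements with exactly $k$ interests in every report. We do so through a weighted analogue of the Birkhoff–von Neumann theorem, in which rows may merge and split.

Our contributions are the following.

- For every first-order Markov stream whose initial distribution and transition rows each admit $\epsilon$-DP$k$A, we give an online mechanism that protects all queries with budget
$$\bar\epsilon=\epsilon+\ln\frac{1+(k-1)e^\epsilon}{e^\epsilon+k-1}\ \le\ \min\{2\epsilon,\ \epsilon+\ln(k-1)\}.$$
The bound does not depend on the length of the stream, the number of interests, or a mixing time (Theorem 2).
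- We give such streams of length two on which every mechanism needs budget at least $\bar\epsilon-\min\{4\epsilon,e^{-\epsilon}\}/(k-1)$. Hence no constant smaller than 2 works for all $k$. For $\epsilon>0$, worst-case composition is free if and only if $k=2$ (Theorem 3).
- For every $k\ge2$ and $\epsilon>0$, we give a second-order chain whose conditional priors all admit $\epsilon$-DP$k$A, but whose first $T$ queries need budget $\Omega(T)$ (Theorem 4).

Section 2 gives the preliminaries, and Section 3 defines DP$k$A for streams. Section 4 builds the mechanism, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminary

This section recalls the one-query notion and fixes the adversary model and the notation.

### 2.1 Differentially private *k*-anonymity

Let $I$ be a finite set of interests and let $2\le k\le |I|$. Fix $\epsilon\ge0$ and put $R=e^\epsilon$. A distribution on $I$ is *$\epsilon$-flat on $S$* if its support is the $k$-set $S$ and any two of its positive values have ratio at most $R$.

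**Definition 1** (DP$k$A [1]) Let $X$ have prior $p$. A mechanism reporting a random $k$-set $S\ni X$ satisfies $\epsilon$-DP$k$A if, for every report $S$ of positive probability, the posterior of $X$ is $\epsilon$-flat on $S$. We call $p$ *$\epsilon$-admissible* if such a mechanism exists.

Admissibility can be tested with the linear program of [1]. Every $\epsilon$-flat prior is $\epsilon$-admissible, since one can report its support. For $z\ge1$, define
$$\alpha(z)=\frac1{1+(k-1)z},\qquad \beta(z)=\frac z{z+k-1},\qquad f(z)=\frac{\beta(z)}{\alpha(z)}.$$
The function $f$ is increasing, and $z\le f(z)\le\min\{z^2,(k-1)z\}$. For $0\le i\le k-1$, define
$$\psi_i=\frac{k-i}{k-i+iR}.$$

**Lemma 1** *The positive values of an $\epsilon$-flat distribution lie in $[\alpha(R),\beta(R)]$. If $p$ is $\epsilon$-admissible and $L\subseteq I$ has $i\le k-1$ elements, then $p(I\setminus L)\ge\psi_i$.*

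*Proof* The first claim follows by comparing one value with the other $k-1$. For the second, any $i$ support points of a flat distribution have at most $iR/(k-i)$ times the mass of the remaining $k-i$ points. So the bound holds for flat distributions. An admissible prior is the average of its posteriors, which are flat. □

### 2.2 Adversary model

The adversary is the LBS provider. It knows the law of the user's interests and the mechanism, and it stores all reports. At any time it may use them to attack any present or past query. The client knows the same law, and its random coins are private.

### 2.3 Notation and description

**Table 1** Notation

| Notation | Description |
|---|---|
| $[k]$ | the set $\{1,\dots,k\}$ |
| $X_t,\ S_t$ | the interest and the report at time $t$ |
| $\alpha,\ \beta$ | the posterior bounds $\alpha(R)$ and $\beta(R)$ |
| $V$ | $1/\alpha=1+(k-1)R$ |
| $B$ | $\beta/\alpha=f(R)$, so that $\bar\epsilon=\ln B$ |
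| $\langle\cdot,\cdot\rangle$ | the entrywise inner product |
| load of a column | the sum of its entries |
| used column | a column of positive load |

We measure posterior mass in units of $\alpha$. The total mass is then $V$, and the interval $[\alpha,\beta]$ becomes $[1,B]$.

## 3 Differentially private *k*-anonymity for query streams

A *stream mechanism* produces $k$-sets $S_1,S_2,\dots$ with $X_t\in S_t$. It is *online* if it computes $S_t$ from $X_1,\dots,X_t$, the earlier reports, and its coins. An *offline* mechanism may also use future interests.

**Definition 2** (DP$k$A for streams) A stream mechanism satisfies $\eta$-DP$k$A on $T$ queries if, for every transcript $(S_1,\dots,S_T)$ of positive probability and every $t\le T$, the posterior of $X_t$ given the whole transcript is $\eta$-flat on $S_t$.

Thus each query keeps the guarantee of Definition 1 after all reports have been seen.

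**Definition 3** (Admissible Markov stream) An *$\epsilon$-admissible Markov stream* is a first-order Markov chain on $I$, with initial distribution $p$ and transition matrices $P_2,P_3,\dots$, such that $p$ and every row of every $P_t$ are $\epsilon$-admissible.

In other words, each query could be protected with budget $\epsilon$ if the previous interest were public. The matrices may change with time, and the chain need not be irreducible.

Let $\eta^*(k,\epsilon)$ be the infimum of the budgets $\eta$ for which every $\epsilon$-admissible Markov stream, over any finite $I$ and of any finite length, has an $\eta$-DP$k$A mechanism. Offline mechanisms are allowed in this definition, but our upper bound uses an online one.

## 4 Mechanisms for query streams

We first state a matrix decomposition problem, and examine a naïve solution and the case $\epsilon=0$. We then solve the problem in general and derive the mechanism.

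### 4.1 Problem definition

Index the interests in the previous report by $[k]$. Suppose their posterior is $v/V$, where $v\in[1,B]^k$ and $\sum_xv_x=V$. Let $P(x,\cdot)$, for $x\in[k]$, be their $\epsilon$-admissible transition rows. The joint mass of the previous and the next interest is the $k\times|I|$ matrix
$$N^0_{xy}=v_xP(x,y).$$

**Definition 4** (Balanced matrix) A nonnegative $k\times|I|$ matrix is *balanced on $S$* if its row sums are $v_1,\dots,v_k$, its used columns form the $k$-set $S$, and each used column has load in $[1,B]$.

The problem is to write $N^0$ as a convex combination of balanced matrices. Each term will describe one possible report. The row sums ensure that the report reveals nothing new about the past, and the loads keep the new posterior in $[\alpha,\beta]$.

### 4.2 A naïve solution

One might apply the mechanism of [1] to the row of the true previous interest. Suppose that the $k$ rows are uniform on pairwise disjoint $k$-sets. Each row admits 0-DP$k$A, but its report is its support, which identifies the previous interest. The rows must therefore be treated together.

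### 4.3 A special case: $\epsilon=0$

Here $B=1$, all $v_x=1$, and all entries of $P$ are at most $1/k$. So $N^0$ has row sums 1 and loads at most 1. By the rectangular form of the Birkhoff–von Neumann theorem [2], it is a convex combination of matchings of the $k$ rows into $I$. These matchings are balanced.

Matchings do not suffice when $\epsilon>0$. Take $k=2$, $R=2$ and $v=(2,1)$, with rows $(\frac23,\frac13,0)$ and $(\frac23,0,\frac13)$. The two rows must sometimes share the first column, since $\frac23+\frac23>1$. A decomposition still exists:
$$\begin{pmatrix}4/3&2/3&0\\2/3&0&1/3\end{pmatrix}
=\frac23\begin{pmatrix}1&1&0\\1&0&0\end{pmatrix}
+\frac13\begin{pmatrix}2&0&0\\0&0&1\end{pmatrix}.$$
In the first term the rows share a column, and the heavier row splits to keep $k$ columns in use.

### 4.4 Scheduling the posterior mass

For general $\epsilon$ we use duality. Given any cost matrix, we will find a balanced matrix that costs no more than $N^0$. To do so, we divide the mass among $k$ *slots*. Mass of row $x$ in slot $i$ is charged the cost of the $i$th cheapest column of that row. This subsection constructs the slots, and the next one assigns actual columns.

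The following lemma fills one slot. It removes mass from $n+1$ pieces, so that the remainder can be cut into exactly $n$ pieces of size at least 1 and its average score does not increase.

**Lemma 2** *Let $n\ge1$, and let $s_1,\dots,s_{n+1}\in[1,B]$ have sum $W=1+nr$. Put $\rho=n/(n+r)$ and $b=(1-\rho)W$, and assume $b\le B$. For any scores $a_1\ge\dots\ge a_{n+1}$, there is a vector $0\le s'\le s$, with sum $W'$, such that:*

1. *$s'_1=0$, every $s'_j$ is either 0 or at least 1, and $\sum_j\lfloor s'_j\rfloor\ge n$;*
2. *$W-B\le W'\le\rho W$;*
3. *$\langle a,s'\rangle/W'\le\langle a,s\rangle/W$.*

*Proof* We have $r\ge1$. Also $\rho W\ge n$, since $1+nr\ge n+r$. Write
$$A_j=\sum_{l\le j}s_l,\qquad F_j=\sum_{l>j}\lfloor s_l\rfloor.$$
Let $q$ be the largest index with $A_q\le B$ and $F_q\ge n$. The index 1 qualifies and $n+1$ does not, so $1\le q\le n$. If $A_q\ge b$, setting the first $q$ entries to zero gives all three properties. So assume $A_q<b$.

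We claim that, for $q\le j\le n+1$,
$$n-F_j\le\rho A_j, \tag{1}$$
$$j-q\le\rho A_j. \tag{2}$$

*Proof of (1).* Put $A^*=2n+2-W$. Since $r+1/r\ge2$, we have $A^*\le1+n/r=1/(1-\rho)$. Hence $A-1\le\rho A$ for all $A\le A^*$.

If $A_j\le A^*$, then $F_j\ge n+1-j\ge n+1-A_j$, and (1) follows.

If $A_j>A^*$, we use $F_j\ge(W-A_j)/2$. The affine function $A\mapsto n-(W-A)/2-\rho A$ equals $A^*-1-\rho A^*\le0$ at $A^*$, and it equals $n-\rho W\le0$ at $W$. It is therefore nonpositive at $A_j$, which gives (1).

*Proof of (2).* Let $d=j-q$. We may assume $1\le d\le n$. If $F_{q+1}<n$, then $F_j\le F_{q+1}-(d-1)\le n-d$, so (2) follows from (1).

Otherwise $F_{q+1}\ge n$, and the maximality of $q$ gives $A_{q+1}>B$. As $F_{q+1}$ has at most $n-1$ terms, some piece has size at least 2. Thus $B\ge2$.

Suppose (2) fails, and put $u=dr/n\le r$. Then
$$B+d-1<A_j<d/\rho=d+u.$$
So $B<1+u$, and hence $u>1$. At most $n-d$ pieces come after the $j$th. Therefore
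$$\begin{aligned}W&<d+u+(n-d)(1+u)\\&\le n+u+(n-d)r\\&=n+nr-(n-1)u\ \le\ 1+nr,\end{aligned}$$
a contradiction. This proves (2).

*Construction of $s'$.* Set $s'_j=0$ for $j\le q$. For $j\ge q$, prescribe the prefix sums of $s'$ to be
$$A'_j=\max\{j-q,\ n-F_j,\ A_j-b\}.$$
This is consistent, because $A'_q=0$. For $j>q$, the three sequences in the maximum have increments $1$, $\lfloor s_j\rfloor$ and $s_j$. Hence $1\le s'_j\le s_j$. The total is $W'=\max\{n,W-b\}=\rho W$, which gives property 2.

Let $G_j=\max\{j-q,n-F_j\}$. Its increments are integers in $[1,s_j]$, and they sum to $G_{n+1}-G_q=n$. Since $A'_j=\max\{G_j,A_j-b\}$, we have $s'_j\ge G_j-G_{j-1}$ for $j>q$. This gives property 1.

Finally, $A_j-b\le\rho A_j$. Together with (1) and (2), this shows that the prefix sums satisfy $A'_j/W'\le A_j/W$ for every $j$. Summation by parts gives
$$\frac{\langle a,s'\rangle}{W'}-\frac{\langle a,s\rangle}{W}=\sum_{j=1}^n(a_j-a_{j+1})\Big(\frac{A'_j}{W'}-\frac{A_j}{W}\Big)\le0.\qquad\square$$

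**Definition 5** (Schedule) A *schedule* is a nonnegative array $(m_{x,i})$, indexed by rows $x\in[k]$ and slots $i\in[k]$, such that:

- (S1) row $x$ has total $v_x$, and each slot has total at most $B$;
- (S2) every slot contains an entry of size at least 1;
- (S3) the last nonzero entry of every row has size at least 1.

We write $M_x(i)=\sum_{l>i}m_{x,l}$ for the mass of row $x$ after slot $i$.

**Lemma 3** *For any nonnegative vectors $\gamma_1,\dots,\gamma_{k-1}\in\mathbb R^k$, there is a schedule with*
$$\sum_{i=1}^{k-1}\langle\gamma_i,M(i)\rangle\le\sum_{i=1}^{k-1}\psi_i\langle\gamma_i,v\rangle.$$

*Proof* We fill the slots in order and keep the following invariant. After $i\le k-1$ slots, the remaining mass consists of exactly $k-i$ pieces. Each piece belongs to one row and has size in $[1,B]$, and their total $W_i$ is at most $V\psi_i$. For $i=0$, the pieces are the rows themselves.

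To fill slot $i\le k-1$, put $n=k-i$ and $a^i=\sum_{l=i}^{k-1}\psi_l\gamma_l$. Give each piece of row $x$ the score $a^i_x$, and sort the pieces by decreasing score.

We check the hypothesis of Lemma 2. As functions of $W\ge1$, its quantities $\rho W$ and $b$ are
$$g(W)=\frac{n^2W}{W-1+n^2},\qquad W-g(W)=\frac{W(W-1)}{W-1+n^2}.$$
Both are nondecreasing. With $\kappa=(R-1)/V$, we have
$$\frac1{V\psi_l}=\frac{1+\kappa}{k-l}-\kappa,\qquad \frac1{g(W)}=\frac1{n^2}+\Big(1-\frac1{n^2}\Big)\frac1W.$$
Substitution gives $g(V\psi_{i-1})=V\psi_i$. Hence $g(W_{i-1})\le V\psi_i$, and
$$b\le V(\psi_{i-1}-\psi_i)=\frac{VkR}{(k+(i-1)(R-1))(k+i(R-1))}\le V\beta=B.$$

So Lemma 2 applies. Put the removed mass into slot $i$. At most $n$ pieces remain, and their integer parts sum to at least $n$. By repeatedly cutting a unit from a piece of size at least 2, we obtain exactly $n$ pieces. This restores the invariant. At the end, the single remaining piece forms slot $k$.

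Property (S1) follows from property 2 of Lemma 2. Every slot receives a whole piece, which gives (S2). The last slot used by a row receives all remaining pieces of that row, which gives (S3).

For the inequality, let $\pi^i=M(i)/W_i$ and $a^k=0$. Property 3 of Lemma 2 says that $\langle a^i,\pi^i\rangle\le\langle a^i,\pi^{i-1}\rangle$. Thus
$$\langle\gamma_i,M(i)\rangle\le V\psi_i\langle\gamma_i,\pi^i\rangle\le V\big(\langle a^i,\pi^{i-1}\rangle-\langle a^{i+1},\pi^i\rangle\big).$$
The right-hand sides sum to $V\langle a^1,\pi^0\rangle=\langle a^1,v\rangle$, as required. □

### 4.5 From schedules to balanced matrices

Fix a real $k\times|I|$ cost matrix $C$. The cost of a matrix $N$ is $\langle C,N\rangle$. For each row $x$, rank the columns by increasing cost, breaking ties arbitrarily. Let $L_x(i)$ be the set of the first $i$ columns in this ranking, and let $c_x(i)$ be the cost of the $i$th.

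We first show how to remove a surplus column without lowering any other load.

**Lemma 4** *Let $N$ be a nonnegative matrix whose row sums and loads are at most $D$. Suppose its used columns cannot be matched to distinct rows through positive entries. Then there is a nonnegative matrix $N'$ with the same row sums, with support inside that of $N$, and with no greater cost, such that exactly one used column becomes empty. All other loads stay at most $D$ and do not decrease.*

*Proof* View the support as a bipartite graph. If it has a cycle, alternately add and subtract mass along the cycle, in a direction that does not increase the cost, until an entry vanishes. This preserves row sums and loads. So we may assume that the support is a forest. There are then numbers $\sigma_x$ and $\mu_y$ with $C_{xy}=\sigma_x+\mu_y$ on the support.

By Hall's theorem, some set $Y$ of used columns has fewer than $|Y|$ neighboring rows. Choose $Y$ minimal, and choose $y^*\in Y$ with the largest $\mu_y$. By minimality, $Y\setminus\{y^*\}$ can be matched into the neighbors of $Y$. This matching covers all of those neighbors, since there are at most $|Y|-1$ of them.

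Form $N''$ by letting each such row move all its mass in $Y$ to its matched column. In $N''$, the column $y^*$ is empty and all loads are at most $D$.

The difference $N''-N$ is a flow on the forest that is conserved at the rows. Decompose it into paths that follow the direction of the flow, from columns that lose load to columns that gain load. Obtain $N'$ from $N$ by applying only the paths that start at $y^*$.

Each entry of $N'$ lies between the corresponding entries of $N$ and $N''$. The column $y^*$ is emptied. Every other load is either unchanged or increases to at most its value in $N''$. A unit of flow ending at $y\in Y$ changes the cost by $\mu_y-\mu_{y^*}\le0$. □

**Lemma 5** *For every schedule $m$, there is a balanced matrix $N$ with*
$$\langle C,N\rangle\le\sum_{x,i}m_{x,i}\,c_x(i). \tag{3}$$

*Proof* From each entry $m_{x,i}\ge1$, set aside one unit of mass and call it a *core*. Call all other mass *spare*. Mass from entry $(x,i)$ is *allowed* in the columns of $L_x(i)$. Any placement of all the mass in allowed columns satisfies (3).

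Let $\ell_x$ be the last slot used by row $x$. By (S3), the row has a core in that slot. We call it the *last core* of $x$. It is allowed wherever any mass of row $x$ is allowed.

We use the following extension property. By (S2), each slot has a core. Taking one core from each of the slots $1,\dots,k$ in order, we can match them greedily to $k$ distinct allowed columns. By augmenting paths, any smaller matching of cores to allowed columns can therefore be enlarged to size $k$, with all previously matched columns remaining matched.

**Case 1: $B<2$.** Every row has exactly one core, so every slot has exactly one core. The spare mass of each row and of each slot is therefore at most $B-1$.

Place the spare mass in allowed columns, slot by slot, with capacity $B-1$ per column. This is possible because $L_x(i)$ has capacity $i(B-1)$, which is at least the spare mass of the first $i$ slots.

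Apply Lemma 4 with $D=B-1$ to this spare matrix until its used columns can be matched to distinct rows. The cost does not increase, and the spare mass of row $x$ stays in $L_x(\ell_x)$. So the used columns are matched to cores that are allowed in them.

Extend this matching to all $k$ cores, and put each core in its matched column. Exactly $k$ columns are now used, their loads lie in $[1,B]$, and (3) holds.

**Case 2: $B\ge2$.** Call a placement of all the mass *legal* if it uses only allowed columns and all loads are at most $B$. Cores may be divided among columns. By (S1), placing the mass slot by slot gives a legal placement.

The legal placements form a compact polytope. Choose one that minimizes the total rank of the spare mass, where a unit of row $x$ in that row's $j$th column has rank $j$. Keep the positions of the spare mass fixed. Let $U$ be the set of columns that hold spare mass and have load below 1 in *some* legal placement with these spare positions.

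Suppose $y\in U$ holds spare mass of row $x$. Then $y$ is the last column, in the ranking of $x$, that holds such mass. Otherwise, in a placement where $y$ has load below 1, we could move a little spare mass of $x$ from a later column to $y$. That would be legal and would lower the total rank.

Consequently, distinct columns of $U$ hold spare mass of distinct rows, and $U$ can be matched to last cores. By the extension property, there is a matching of cores to allowed columns whose column set $Y$ contains $U$ and has $|Y|\ge k$.

Now apply the following moves for as long as either is possible.

- If $y\in Y$ has load below 1, move the whole core matched to $y$ into $y$.
- If $y\notin Y$ has load strictly between 0 and 1, it holds no spare mass, because $y\notin U$. So it holds part of a divided core. Move that whole core into $y$.

After either move, the receiving column has load below $2\le B$, so the placement stays legal. A core undergoes the second move at most once, since it is never divided again. After the first move, a core is never moved again. Hence the process stops.

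At that point all columns of $Y$ are used, every used column has load in $[1,B]$, and (3) holds. While more than $k$ columns are used, they cannot be matched to the $k$ rows, and we apply Lemma 4 with $D=B$. The result is balanced and satisfies (3). □

The preceding lemmas solve the problem of Section 4.1.

**Theorem 1** *Let $v\in[1,B]^k$ have sum $V$, and let the rows $P(x,\cdot)$ be $\epsilon$-admissible. Then*
$$N^0=\sum_S\lambda_SN^S,$$
*where $S$ ranges over a family of distinct $k$-sets, the weights $\lambda_S>0$ sum to 1, and $N^S$ is balanced on $S$.*

*Proof* Given a cost matrix $C$, put $\gamma_{i,x}=c_x(i+1)-c_x(i)\ge0$. Take the schedule of Lemma 3 and the balanced matrix $N$ of Lemma 5. Then
$$\begin{aligned}\langle C,N\rangle&\le\sum_xv_xc_x(1)+\sum_{i=1}^{k-1}\langle\gamma_i,M(i)\rangle\\
&\le\sum_xv_x\Big(c_x(1)+\sum_{i=1}^{k-1}\gamma_{i,x}\psi_i\Big)\ \le\ \langle C,N^0\rangle.\end{aligned}$$
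The first inequality is (3) after summation by parts. The last holds because, by Lemma 1, $P(x,\cdot)$ puts mass at least $\psi_i$ outside $L_x(i)$.

The balanced matrices form a finite union of polytopes, and we have shown that no hyperplane strictly separates $N^0$ from them. So $N^0$ lies in their convex hull. The matrices balanced on a fixed $S$ form a convex set, so terms with the same $S$ can be combined. □

### 4.6 Achieving DP*k*A for the whole stream

Algorithm 1 applies Theorem 1 at each query. It selects its decomposition by a fixed rule, so its state $v$ is determined by the reports.

**Algorithm 1** *Stream-DP-k-Anonymity*

**Input:** $k$, $\epsilon$, the prior $p$ and $X_1$; at each time $t\ge2$, the matrix $P_t$ and $X_t$
**Output:** reports $S_1,S_2,\dots$

1. Report $S_1$ using an $\epsilon$-DP$k$A mechanism for $p$. Set $v_x=V\Pr(X_1=x\mid S_1)$ for $x\in S_1$.
2. For $t=2,3,\dots$:
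   - Decompose $N^0_{xy}=v_xP_t(x,y)$, for $x\in S_{t-1}$ and $y\in I$, as in Theorem 1.
   - With $x=X_{t-1}$ and $y=X_t$, report $S_t=S$ with probability $\lambda_SN^S_{xy}/N^0_{xy}$.
   - Replace $v$ by the vector of loads of $N^{S_t}$ on $S_t$.

**Theorem 2** *On every $\epsilon$-admissible Markov stream, Algorithm 1 is an online mechanism such that, for all $t\le T$, every transcript of positive probability, and every $y\in S_t$,*
$$\Pr(X_t=y\mid S_1,\dots,S_T)=\Pr(X_t=y\mid S_1,\dots,S_t)\in[\alpha,\beta].$$
*In particular, it satisfies $\bar\epsilon$-DP$k$A on any number of queries, and $\bar\epsilon\le\min\{2\epsilon,\epsilon+\ln(k-1)\}$.*

*Proof* We show by induction that after time $t$ the posterior of $X_t$ is $v/V$, with $v\in[1,B]^{S_t}$. For $t=1$, this is Lemma 1.

For $t\ge2$, the reporting probabilities sum to 1, and they vanish unless $X_t\in S$. Condition on $S_1,\dots,S_{t-1}$ and on $X_1,\dots,X_{t-1}$, with $X_{t-1}=x$. By the Markov property, the event $\{X_t=y,\ S_t=S\}$ has probability
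$$P_t(x,y)\frac{\lambda_SN^S_{xy}}{N^0_{xy}}=\frac{\lambda_SN^S_{xy}}{v_x}. \tag{4}$$
The right-hand side is also correct when $P_t(x,y)=0$, since then $N^S_{xy}=0$.

Summing (4) over $y$ gives $\lambda_S$, whatever the past interests are. So, given the earlier reports, $S_t$ is independent of $(X_1,\dots,X_{t-1})$. It therefore changes no earlier posterior.

Averaging (4) with weights $v_x/V$ and dividing by $\lambda_S$ shows that the posterior of $X_t=y$ is $\sum_xN^S_{xy}/V$. For $y\in S$, this lies in $[1/V,B/V]=[\alpha,\beta]$. This completes the induction. All posterior ratios are at most $\beta/\alpha=e^{\bar\epsilon}$. □

The interval $[\alpha,\beta]$ cannot be narrowed even for one query. A flat prior forces the report to be its support, and each endpoint occurs in some flat prior.

Each decomposition can be found by a linear program in the variables $\lambda_S$ and $\lambda_SN^S_{xy}$. Its size is polynomial in $|I|$ for fixed $k$. We do not claim a running time polynomial in $k$.

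## 5 Lower bounds

This section shows that neither the factor 2 nor the first-order assumption can be removed. Both bounds hold for offline mechanisms.

### 5.1 The factor 2 is necessary

When $k\ge3$ and $\epsilon>0$, no flat posterior takes both values $\alpha$ and $\beta$. In a stream, one interest can inherit a small posterior from the past while another receives a large one from the current transition. The next proof exploits this.

**Theorem 3** *For all $k\ge2$ and $\epsilon>0$,*
$$\bar\epsilon-\frac{\min\{4\epsilon,e^{-\epsilon}\}}{k-1}\ \le\ \eta^*(k,\epsilon)\ \le\ \bar\epsilon.$$
*The lower bound holds already for two queries. In particular, $\eta^*(k,\epsilon)\to2\epsilon$ as $k\to\infty$. Moreover, $\eta^*(2,\epsilon)=\epsilon$, while $\eta^*(k,\epsilon)>\epsilon$ for $k\ge3$.*

*Proof* The upper bound is Theorem 2. For the lower bound, let $I=[k]\cup\{h\}\cup[k]^2$. Let $X_1$ equal 1 with probability $\alpha$, and each of $2,\dots,k$ with probability $R\alpha$.

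From $x\in\{2,\dots,k\}$, the chain moves to $h$ with probability $\beta$, and to each of $(x,1),\dots,(x,k-1)$ with probability $\beta/R$. For state 1 we use two variants, indexed by $\theta=P(1,h)$:

- if $\theta=\beta$, state 1 follows the same rule as the others;
- if $\theta=0$, it moves uniformly to $(1,1),\dots,(1,k)$.

All other rows are uniform on $[k]$. The initial distribution and all rows are $\epsilon$-flat, so the stream is $\epsilon$-admissible.

Consider an $\eta$-DP$k$A mechanism for two queries, and put $z=e^\eta$. Every reported interest has positive posterior, so $S_1=[k]$. Given the transcript, let $H$, $J$ and $K$ be the posterior probabilities of the events
$$\{X_2=h\},\qquad\{X_1=1,\ X_2\ne h\},\qquad\{X_1=1,\ X_2=h\}.$$

If $J>0$, then $S_2$ contains an interest $(1,l)$, whose posterior is at most $J$. Hence $H\le zJ$.

If $J=0$, then $K$ is the posterior of $X_1=1$. Lemma 1 with budget $\eta$ gives $K\ge\alpha(z)$ and $H\le\beta(z)$. Hence $H\le f(z)K$.

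In both cases, $H\le zJ+f(z)K$. Taking expectations gives
$$(1-\alpha)\beta+\alpha\theta\le\alpha\big((1-\theta)z+\theta f(z)\big). \tag{5}$$

For $\theta=0$, (5) says that $z\ge(1-\alpha)B$. Therefore
$$\bar\epsilon-\eta\le\ln\Big(1+\frac1{(k-1)R}\Big)\le\frac{e^{-\epsilon}}{k-1}.$$
This is also at most $4\epsilon/(k-1)$ when $\epsilon\ge1/4$.

For $\theta=\beta$, (5) says that
$$B\le(1-\beta)z+\beta f(z). \tag{6}$$
We may assume $z\le B\le R^2$. Using $f(z)\le z^2$ and $\beta\le R/k$, we get
$$\bar\epsilon-\eta\le\ln\big(1+\beta(z-1)\big)\le\frac{e^{3\epsilon}-e^\epsilon}{k}.$$
The numerator is convex in $\epsilon\ge0$, vanishes at 0, and is below 1 at $1/4$. So it is at most $4\epsilon$ when $\epsilon\le1/4$. Choosing the better variant proves the lower bound. The limit follows because $\bar\epsilon\to2\epsilon$.

For $k=2$, we have $f(z)=z$ and $B=R$, so (6) gives $\eta\ge\epsilon=\bar\epsilon$. For $k\ge3$, we have $R<B=f(R)$, so (6) fails at $z=R$. Its right-hand side is continuous and increasing in $z$, and hence $\eta^*(k,\epsilon)>\epsilon$. □

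### 5.2 Second-order chains can need a linear budget

**Theorem 4** *For all $k\ge2$ and $\epsilon>0$, there is a second-order Markov chain on $k^3+k$ interests with the following properties. The law of every query, given the preceding interests, is $\epsilon$-admissible. Yet every $\eta$-DP$k$A mechanism for the first $2n+1$ queries has*
$$\eta\ge\frac8{81}(1-e^{-\epsilon})^2\,n-\ln k.$$

*Proof* Let $I=[k]\cup[k]^3$ and $i=\lfloor k/2\rfloor$. Call the symbols $1,\dots,i$ *popular*. Let $\mu$ be the distribution on $[k]$ that gives popular symbols $R$ times the probability of the others.

Choose a *type* $u$ uniformly from $[k]$, and set $X_1=(u,1,1)$. For $j\ge1$, draw $X_{2j}$ independently from $\mu$, and set
$$X_{2j+1}=(u,X_{2j},\xi_j),$$
where $\xi_j$ is independent and uniform on $[k]$. The type can be read from $X_{2j-1}$, so this is a second-order chain. Each conditional law is $\epsilon$-flat.

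Fix a transcript of positive probability under an $\eta$-DP$k$A mechanism. The report $S_1$ contains all $k$ types, and each has posterior at least $\alpha(e^\eta)\ge e^{-\eta}/k$. Every odd-numbered report must then contain a triple of each type, and hence exactly one. So, given the transcript, the type determines $X_2,X_4,\dots,X_{2n}$.

Every even-numbered report equals $[k]$, and all its symbols have positive posterior. Thus, for each $j$, the map from the type to $X_{2j}$ is a bijection. The $k$ types together account for exactly $in$ popular symbols, so some type accounts for at most $in/k$.

Let $E$ be the event that at most $in/k$ of $X_2,X_4,\dots,X_{2n}$ are popular. We have shown that $E$ has posterior at least $e^{-\eta}/k$ for every transcript. Hence $\Pr(E)\ge e^{-\eta}/k$.

On the other hand, each $X_{2j}$ is popular with probability $i/k+\delta$, where
$$\delta=\frac{i(k-i)(R-1)}{k(iR+k-i)}\ge\frac{i(k-i)}{k^2}\Big(1-\frac1R\Big)\ge\frac29(1-e^{-\epsilon}).$$
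By Hoeffding's inequality [3], the average of $n$ independent indicators is at least $\delta$ below its mean with probability at most $e^{-2\delta^2n}$. So $e^{-\eta}/k\le e^{-2\delta^2n}$, which proves the theorem. □

## 6 Related work

DP$k$A and its optimal one-query mechanism are due to Wang et al. [1]. Correlation between LBS queries has long been recognized as a threat. Pingley et al. [4] select dummy interests for continuous queries, and Chen and Pang [5] adapt spatial generalization to dependent queries. Götz et al. [6] protect context streams by suppressing entries, and Xiao and Xiong [7] perturb locations under a Markov model. These works use other privacy criteria or other forms of report. We know of no earlier composition theorem for DP$k$A.

The closest work on streams is the ON-OFF privacy of Ye, Naim and El Rouayheb [8], extended to several servers in [9]. There, a user with Markov requests submits a set containing the true request. The set must be conditionally independent of earlier private requests, and we borrow this way of protecting the past. Their bounds concern the download cost. With one server, a private current request requires downloading everything, while a non-private one has no posterior guarantee. Under our admissibility assumption, Theorem 2 keeps the conditional independence, protects every current request in the DP$k$A sense, and fixes the size of every report at $k$.

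Composition is a known difficulty for posterior-based privacy. Song and Chaudhuri [10] analyze it for a Pufferfish mechanism on time series. Bai et al. [11] show that such guarantees can collapse after two releases, and they give conditions for linear composition. Pufferfish privacy bounds the change from prior odds to posterior odds. DP$k$A bounds the posterior odds themselves and requires the report to contain the truth, so those results do not apply here.

The argument of Section 4.3 is classical. Grimmett and Holmes [12] use Birkhoff's theorem in the same way to couple trajectories of a Markov chain without coalescence. Our contribution is the case $\epsilon>0$, where trajectories may have to merge and split. Proving a convex decomposition by treating every cost function is a standard use of duality, as in Carr and Vempala [13]. Matching along a forest-like support is familiar from scheduling, as in Lenstra, Shmoys and Tardos [14].

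## 7 Conclusion

For first-order Markov streams whose initial distribution and transition rows admit $\epsilon$-DP$k$A, an online client can protect every query with budget at most $2\epsilon$ and no additional dummies. For large $k$, two queries can already force almost all of this loss. For second-order chains and $\epsilon>0$, no bound independent of the length is possible.

Two questions remain open. One is the exact value of $\eta^*(k,\epsilon)$ for fixed $k\ge3$, within the gap left by Theorem 3. The other is whether the mechanism can be implemented in time polynomial in both $k$ and $|I|$.
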